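# Worst Cases of Online Frank–Wolfe: Exact Regret Constants and Low-Dimensional Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far the regret guarantees of online Frank–Wolfe (OFW) with predetermined parameters can be improved, for convex $L$-Lipschitz losses on a domain of diameter at most $D$.

(i) For fixed parameters $\eta=a(D/L)T^{-3/4}$ and $\sigma=sT^{-1/2}$, the worst-case regret over all dimensions is
$$\Big(\frac1{2a}+\frac a{4s}+\frac{\sqrt s}2+o(1)\Big)LDT^{3/4}.$$
The best fixed tuning has leading constant exactly $2^{1/4}$. Weibel, Gaillard, Koolen and Taylor proved the constants $4\cdot3^{-3/4}$ and $5\cdot3^{-3/4}$ for their fixed and anytime tunings. The exact asymptotic values are $\frac{23}8\,3^{-3/4}$ and $(2+\sqrt2)\,3^{-3/4}$.

(ii) These constants are approached within any $\varepsilon>0$ in a dimension that does not depend on $T$.

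(iii) Every non-increasing parameter schedule has regret $\Omega(LDT^{3/4})$ already in the plane, with linear losses. On the line, the best fixed tuning has worst-case regret $\Theta(LDT^{2/3})$.

The hard instances depend on the horizon and on the tuning.

## 1 INTRODUCTION

In online convex optimization, a learner picks points $x_1,\dots,x_T$ in a domain $\mathcal K$. After choosing $x_t$, it pays $\ell_t(x_t)$ and receives a subgradient $g_t$ of $\ell_t$ at $x_t$. Its regret against $x_\star\in\mathcal K$ is
$$R_T\triangleq\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x_\star)\big)\le\sum_{t=1}^T\langle g_t,x_t-x_\star\rangle .$$
OFW is the standard method when linear optimization over $\mathcal K$ is cheap and projection is not. We ask what its worst-case regret is, and how many dimensions the worst case needs.

**Assumptions and problem setup.** The losses are convex with $\|g_t\|\le L$. The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. We normalize $L=D=1$ and $x_1=0$. To recover the general case, multiply learning rates by $D/L$ and regrets by $LD$. We write $G_t=g_1+\dots+g_t$, and $\Delta z_t=z_{t+1}-z_t$ for any sequence.

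**Related Work.** OFW and its $O(T^{3/4})$ regret are due to Hazan and Kale (2012); see also Hazan (2016). Weibel et al. (2026a) studied it through performance estimation problems, or PEPs (Drori and Teboulle, 2014). They proved $R_T\le1.76\,T^{3/4}$ for a fixed tuning and $R_T\le2.20\,T^{3/4}$ for an anytime tuning. Their numerical worst cases are smaller, and their first open question asks for a tighter analysis.

Their conjectured $\Omega(T^{3/4})$ lower bound has since been proved, for much wider classes of learners, by Sinha (2026), Weibel et al. (2026b) and Aggarwal (2026). The best constant proved in these works is Sinha's $2^{-1/4}\approx0.84$. All three use a dimension that grows polynomially with $T$, and Sinha names the leading constant and the case of fixed dimension as the remaining questions.

In fixed dimension, follow-the-perturbed-leader has expected regret $O(\sqrt T)$ on linear losses with one oracle call per round (Kalai and Vempala, 2005). One might therefore expect a retuned OFW to beat $T^{3/4}$ there too.

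Several ingredients below have precedents.

- Our upper bound compares each atom only with later atoms and with $x_\star$. These are the constraints kept in the relaxation of Weibel et al. (2026a). We aggregate them through auxiliary convex combinations, in the spirit of Zamani and Glineur (2023).
- The curve of Lemma A.1 is a stationary, finite-dimensional relative of the chains of Sinha (2026) and Weibel et al. (2026b), whose atoms combine a common walk with private noise.
- Frank–Wolfe with an additive oracle error is classical (Jaggi, 2013).
- A thin triangle is used to slow down offline Frank–Wolfe in arXiv:2612.49211.

**Algorithmic setup.** A *schedule* consists of numbers $\eta_t>0$ and $\sigma_t\in(0,1]$, fixed in advance and possibly depending on $T$. The algorithm is
$$\mathrm{dir}_t=\eta_tG_t+x_t,\qquad v_t\in\operatorname*{argmin}_{v\in\mathcal K}\langle\mathrm{dir}_t,v\rangle,\qquad x_{t+1}=(1-\sigma_t)x_t+\sigma_tv_t.\tag{1}$$
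The points $v_t$ are called *atoms*. For a given schedule, $B_T^d$ is the supremum of $R_T$ over all instances in $\mathbb R^d$ and all choices of minimizers. The PEP computes $B_T=\sup_dB_T^d$.

**Contributions.** We compute $\lim B_T/T^{3/4}$ for fixed tunings, for Hazan's family of tunings, and for anytime tunings satisfying a mild condition (Theorem 3.1). This answers the first question of Weibel et al. (2026a) to leading order. The limits lie strictly above the values seen numerically.

The matching instances come within $\varepsilon$ of these constants in a dimension independent of $T$. In other words, the PEP has near-optimal solutions of bounded rank.

Up to an absolute factor, dimension two is as hard as any dimension for every fixed tuning. No non-increasing schedule beats $T^{3/4}$ in the plane (Theorem 4.1).

These results concern algorithm (1). We make no claim about line search or about the wider class of schemes in Weibel et al. (2026a).

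## 2 CONSTRUCTIVE APPROACH TO WORST-CASE INSTANCES

We design the run first and read off the losses afterwards. Choose atoms $v_t\in\mathcal K$ and vectors $\mathrm{dir}_t$ such that $v_t$ minimizes $\langle\mathrm{dir}_t,\cdot\rangle$ over $\mathcal K$. Define $x_t$ by the last equation of (1), and set
$$G_0=0,\qquad G_t=(\mathrm{dir}_t-x_t)/\eta_t,\qquad g_t=G_t-G_{t-1}.\tag2$$
This is a run of OFW on the linear losses $\langle g_t,\cdot\rangle$, and it is admissible if all $\|g_t\|\le1$. Summation by parts gives its regret:
$$R_T=\sum_{t=1}^T\langle G_t,x_t-x_{t+1}\rangle+\langle G_T,x_{T+1}-x_\star\rangle.\tag3$$

Our runs use ties in the oracle. The next lemma removes them.

**Lemma 2.1.** *Consider an admissible run with linear losses whose atoms all lie on the boundary of $\mathcal K$ in $\mathbb R^d$. For every $\varepsilon>0$, there is an admissible run in $\mathbb R^d$ with the same schedule, with linear losses, and with regret at most $\varepsilon$ smaller, in which every oracle call has a unique minimizer.*

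*Proof.* If $\mathrm{dir}_t\ne0$, let $q_t=\mathrm{dir}_t$. Otherwise let $q_t$ be an inward normal to $\mathcal K$ at $v_t$, of small length $\theta>0$. In both cases $q_t\neq0$ and $\Pi_{\mathcal K}(v_t-q_t)=v_t$, where $\Pi$ denotes projection.

Let $\mathcal K'\supset\mathcal K$ be a strictly convex body, and put
$$v_t'=\Pi_{\mathcal K'}(v_t-q_t),\qquad q_t'=v_t'-(v_t-q_t).$$
As $\mathcal K'\to\mathcal K$ in Hausdorff distance, $(v_t',q_t')\to(v_t,q_t)$. So eventually $q'_t\neq0$, and $v'_t$ is the unique minimizer of $\langle q_t',\cdot\rangle$ over $\mathcal K'$.

Formula (2) turns $(v'_t,q'_t)$ into a run. It converges to the original run as $\mathcal K'\to\mathcal K$ and then $\theta\to0$. Scaling the domain and the gradients by a common factor tending to $1$ preserves (1) and restores admissibility. ∎

The boundary condition holds in all our planar instances, where segments are viewed as subsets of $\mathbb R^2$. In general it can be ensured by adding one dimension. Hence the lower bounds of Theorem 3.1 and of Theorem 4.1(i)–(ii) hold for every exact oracle.

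## 3 EXACT REGRET CONSTANTS FOR ONLINE FRANK–WOLFE

For $a,s>0$, consider three families of schedules.

| Family | $\eta_t$ | $\sigma_t$ | Constant $C(a,s)$ |
|---|---|---|---|
| (F) fixed | $aT^{-3/4}$ | $\min(1,sT^{-1/2})$ | $\frac1{2a}+\frac a{4s}+\frac{\sqrt s}2$ |
| (H) Hazan's | $aT^{-3/4}$ | $\min(1,st^{-1/2})$ | $\frac1{2a}+\frac a{6s}+\frac{2\sqrt s}3$ |
| (A) anytime | $at^{-3/4}$ | $\min(1,st^{-1/2})$ | $\frac{2\sqrt2-1}{4a}+\frac a{3s}+\frac{2\sqrt s}3$ |

In (A), one may replace $t$ by $t+1$, as Weibel et al. (2026a) do. The proofs are unchanged.

**Theorem 3.1.** *Fix $a,s>0$ and one of the three families.*

1. *For every $\varepsilon>0$ there is a dimension $d$, independent of $T$, such that $\liminf_T B_T^d/T^{3/4}\ge C(a,s)-\varepsilon$.*
2. *In case (A), assume $a\sqrt s\ge1/3$. Then, in all three cases, $\lim_TB_T/T^{3/4}=C(a,s)$.*
3. *Over all constant schedules, $\lim_T\inf_{\eta,\sigma}B_T/T^{3/4}=2^{1/4}$.*

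Sections 3.1 and 3.2 give the upper bounds. Section 3.3 gives the matching instances and proves the theorem.

### 3.1 Regret bound for fixed parameters

**Proposition 3.2.** *For constant $\eta>0$ and $\sigma\in(0,1)$,*
$$R_T\le\frac{\|x_\star\|^2}{2\eta}+\frac\eta{4\sigma}\sum_{t=1}^T\|g_t\|^2+\Big(\frac\sigma2\sum_{t=1}^T\|g_t\|^2\sum_{t=1}^T\|v_t-x_t\|^2\Big)^{1/2}.$$
*In particular,*
$$B_T^d\le\frac1{2\eta}+\frac{\eta T}{4\sigma}+\frac12\sqrt{\frac d{d+1}\Big(\frac{\sigma T^2}{1-\sigma}+T\Big)}.\tag4$$

Earlier analyses compare OFW with follow-the-regularized-leader. We compare it with an average of its own future atoms. Given numbers $b_t>0$, define
$$y_{T+1}=x_\star,\qquad y_t=\frac{b_ty_{t+1}+\sigma_tv_t}{b_t+\sigma_t}\in\mathcal K,\qquad e_t=x_t-y_t,\qquad\mu_t=\frac1{1+b_t}.$$

**Lemma 3.3.** *For every schedule,*
$$R_T\le\sum_{t=1}^T\Big[\langle g_t,e_t\rangle+\frac1{\eta_t}\Big(\frac12\Delta\|y_t\|^2-\frac{\mu_t}2\Delta\|e_t\|^2-\mu_t\sigma_t\|e_t\|^2+\frac{\sigma_t^2}{2b_t}\|v_t-x_t\|^2\Big)\Big].$$

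The lemma is proved in Appendix A.1.

We also use Jung's theorem (Jung, 1901): there is $z\in\mathcal K$ with $\|v-z\|^2\le\frac d{2(d+1)}$ for all $v\in\mathcal K$. It enters through the following identity, which follows from (1) and holds for any point $z$:
$$(1-\sigma_t)\|v_t-x_t\|^2=\|v_t-z\|^2-\|x_t-z\|^2-\frac{\Delta\|x_t-z\|^2}{\sigma_t}.\tag5$$

*Proof of Proposition 3.2.* Take $b_t=b$, so that $\mu_t=\mu$ is constant. The difference terms in Lemma 3.3 telescope. Since $e_1=-y_1$ and $\mu\le1$, they sum to at most $\|x_\star\|^2/(2\eta)$. Moreover,
$$\langle g_t,e_t\rangle-\frac{\mu\sigma}\eta\|e_t\|^2\le\frac{\eta(1+b)}{4\sigma}\|g_t\|^2.$$
Optimizing over $b$ gives the first claim. Summing (5) at Jung's center gives
$$\sum_t\|v_t-x_t\|^2\le\frac d{2(d+1)}\Big(\frac T{1-\sigma}+\frac1\sigma\Big),$$
and (4) follows. ∎

By (4), no single dimension attains the constant of family (F). The $\varepsilon$ in Theorem 3.1 is therefore necessary.

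### 3.2 Extension to time-varying tunings

**Proposition 3.4.** *For family (H), and for family (A) with $a\sqrt s\ge1/3$, we have $B_T\le(C(a,s)+o(1))T^{3/4}$.*

The proof, in Appendix A.2, applies Lemma 3.3 with $b_t=\sigma_t^{3/2}/\eta_t$.

The first term of the constant is smaller for (A) for a geometric reason. Atoms at distance $1/\sqrt2$ from their center fit in the domain only if that center is within $1/\sqrt2$ of $x_\star$. This keeps the center away from $x_1$, which helps the learner when $\eta_t$ decreases.

### 3.3 Matching instances in bounded dimension

Call a family of schedules, one for each $T$, *regular* if $\eta_t$ is non-increasing in $t$ and the following holds. For every $r\in(0,1)$, uniformly over $rT\le t\le T$,
$$\eta_t=\Theta(T^{-3/4}),\qquad\sigma_t=\Theta(T^{-1/2}),\qquad\frac{\eta_t}{\eta_{t-1}}=1+O(1/T),\qquad\frac{\sigma_t}{\sigma_{t-1}}=1+O(1/T).$$

**Lemma 3.5.** *Let $u=1-1/\sqrt2$. For every regular family and every $\varepsilon_0\in(0,1/2)$, there is a dimension $d$ such that, for all large $T$,*
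$$B_T^d\ge\frac1{2\eta_T}-\frac{u^2}2\Big(\frac1{\eta_T}-\frac1{\eta_1}\Big)+\sum_{\varepsilon_0T\le t\le(1-\varepsilon_0)T}\Big(\frac{\eta_t}{4\sigma_t}+\frac{\sqrt{\sigma_t}}2\Big)-\varepsilon_0T^{3/4}.$$

The proof is in Appendix A.3. Its mechanism is as follows.

The domain contains a bounded number of regular simplices, spanning orthogonal directions. Their centers lie within $O(T^{-1/4})$ of one another. While OFW cycles through the vertices of one simplex, its own oscillation gives that simplex an advantage of up to about $\sigma_t/4$ in the oracle's objective.

On the centers, the exact oracle therefore acts like an oracle with additive error $\sigma_t/4$, and the adversary controls the error at negligible cost. This lets the adversary reuse the same atoms throughout the run.

*Proof of Theorem 3.1.* The three families are regular, and $1-u^2=\sqrt2-\frac12$. Evaluating the Riemann sum in Lemma 3.5, with $\varepsilon_0$ small, gives part 1. Propositions 3.2 and 3.4 then give part 2.

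For part 3, the inequality of arithmetic and geometric means gives
$$\frac1{2a}+\frac a{4s}+\frac{\sqrt s}4+\frac{\sqrt s}4\ge4\cdot128^{-1/4}=2^{1/4},\tag6$$
with equality at $(a,s)=(2^{3/4},\sqrt2)$. With part 2, this proves the upper bound.

For the lower bound, choose for each $T$ a constant schedule within $1$ of the infimum. Write it as $(a_TT^{-3/4},s_TT^{-1/2})$. Theorem 4.1(i), whose proof does not use the present theorem, gives
$$1/a_T+a_T/s_T+\sqrt{s_T}=O(1).$$
Hence $(a_T,s_T)$ stays in a compact subset of $(0,\infty)^2$, and the family is regular. Lemma 3.5 and (6) give
$$\liminf_T B_T/T^{3/4}\ge(1-2\varepsilon_0)2^{1/4}-\varepsilon_0$$
for every $\varepsilon_0$. ∎

### 3.4 Comparison with the numerical worst cases

The table lists coefficients of $T^{3/4}$. The earlier bounds and the PEP values are those reported by Weibel et al. (2026a).

| Tuning | $(a,s)$ | Earlier bound | PEP value | Exact limit |
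|---|---|---|---|---|
| Weibel et al., (F) | $(3^{3/4}/2,\sqrt3)$ | 1.755 | 1.183 at $T=90$ | $\frac{23}83^{-3/4}\approx1.261$ |
| Best in (F) | $(2^{3/4},\sqrt2)$ | | | $2^{1/4}\approx1.189$ |
| Weibel et al., (A) | $(3^{3/4}/2,\sqrt3)$ | 2.193 | 1.381 at $T=90$ | $(2+\sqrt2)3^{-3/4}\approx1.498$ |
| Best in (A) | $\approx(1.267,1.171)$ | | | $4\big(\frac{2\sqrt2-1}{108}\big)^{1/4}\approx1.443$ |
| Hazan, (H) | $(1/2,2)$ | 8 | 1.807 at $T=100$ | $\frac{25}{24}+\frac{2\sqrt2}3\approx1.984$ |

In the first row, the reported PEP values stay between $1.18$ and $1.19$ for $10\le T\le90$. Theorem 3.1 shows that this plateau is not the limit.

## 4 LOWER BOUNDS IN THE PLANE

With the usual learning rate $\eta\asymp T^{-3/4}$, a segment already forces regret of order $T^{3/4}$. The question is whether another tuning does better in low dimension. Below, $c_0>0$ is an absolute constant that may change from line to line, and $\asymp$ hides absolute constants.

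**Theorem 4.1.** *Let $T\ge1$.*

*(i) For every constant schedule,*
$$B_T^2\asymp B_T\asymp\min\Big\{T,\ \frac1\eta+\frac{\eta T}\sigma+\sqrt\sigma\,T\Big\}.$$

*(ii) If $(\eta_t)$ and $(\sigma_t)$ are non-increasing, then $B_T^2\ge c_0T^{3/4}$.*

*(iii) For every constant schedule, $B_T^1\asymp\min\{T,\ 1/\eta+\eta T/\sigma+\sigma T\}$. Hence $\inf_{\eta,\sigma}B_T^1\asymp T^{2/3}$.*

The lower bounds combine four instances with linear losses.

**Lemma 4.2.** *Let $I$ be a window of $n$ consecutive rounds. The conditions below are imposed for all $t\in I$.*

*(a) $B_T^1\ge\frac14\sum_{t\in I}\sigma_t$.*

*(b) If $\sigma_t\le\sigma\le1/8$ and $\eta_t\le\eta$, then $B_T^1\ge\frac18\min\{n,\max(1/\eta,1/\sigma)\}$.*

*Suppose now that $\sigma/2\le\sigma_t\le\sigma\le1/8$ and $n\sigma\ge64$.*

*(c) If $\eta_t\ge\eta$, then $B_T^1\ge c_0n\min\{1,\eta/\sigma\}$.*

*(d) If $\eta_t\le\eta$, then $B_T^2\ge c_0n\min\{\sqrt\sigma,\sigma^2/\eta\}$.*

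In all four instances, the gradients vanish outside $I$, and $v_t=x_1$ before $I$. We may therefore relabel the window as $1,\dots,n$. Parts (a)–(c) are proved in Appendix A.4. Part (d) is where the second dimension matters.

*Proof of Lemma 4.2(d).* Let
$$\alpha=2^{-12}\min\{\sqrt\sigma,\sigma^2/\eta\},\qquad m=2\lceil4/\sigma\rceil\le9/\sigma.$$
The domain is the triangle with vertices
$$O=(0,0),\qquad P=(-\tfrac12,0),\qquad Q=(\tfrac18,\alpha).$$
All gradients will be vertical, with $G_t=(0,H_t)$ and $0\le H_t\le m$. Writing $x_t=(\xi_t,h_t)$, we have $\mathrm{dir}_t=(\xi_t,h_t+\eta_tH_t)$. When $\xi_t=0$, every point of the edge $OP$ is a minimizer. Two moves are then available.

*Sinking.* Take $v_t=O$. Then $\xi_{t+1}=0$ and $h_{t+1}\le(1-\sigma/2)h_t$.

*Climbing.* Take $v_t=(-b,0)$, where
$$b=\frac{\sigma_{t+1}}{8\sigma_t(1-\sigma_{t+1})}\le\frac27.$$
Then $\xi_{t+1}=-\sigma_tb\le-\sigma/16$. In round $t+1$, the vertex $O$ has score $0$ and $P$ has a positive score. The score of $Q$ is at most
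$$-\frac\sigma{128}+\alpha^2+\alpha\eta m\le-\frac\sigma{128}+\frac\sigma{2^{24}}+\frac{9\sigma}{2^{12}}<0.$$
So $v_{t+1}=Q$, although $Q$ has the largest cumulative loss. By the choice of $b$,
$$\xi_{t+2}=0,\qquad h_{t+2}\ge(1-2\sigma)h_t+\sigma\alpha/2.$$

An episode consists of four quarters of $m$ rounds each. We climb during the first two quarters and sink during the last two. Throughout the second quarter,
$$h_t\ge\tfrac78(1-e^{-8})\,\alpha/4\ge\alpha/5.$$
Throughout the fourth quarter, $h_t\le e^{-4}\alpha\le\alpha/50$.

Take $g_t=(0,1)$ in the second quarter, $g_t=(0,-1)$ in the fourth, and $g_t=0$ otherwise. Over one episode, every comparator pays $0$ and OFW pays at least $m\alpha/6$. Since $4m\le n$, the window holds at least $n/(8m)$ episodes. The regret is thus at least $n\alpha/48$. ∎

*Proof of Theorem 4.1.* Consider a window of length $n$ on which $\sigma/2\le\sigma_t\le\sigma$ and $\eta/2\le\eta_t\le\eta$. We claim that
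$$B_T^2\ge c_0\min\{n,\ 1/\eta+n\eta/\sigma+n\sqrt\sigma\}.\tag7$$
If $\sigma>1/8$, part (a) of Lemma 4.2 gives $c_0n$. If $\sigma\le1/8$ and $n\sigma<64$, part (b) gives $c_0n$.

In the remaining case, (b) and (c) give the first two terms of the sum. If $\eta\le\sigma^{3/2}$, then (d) gives the third. If $\eta>\sigma^{3/2}$, the third term is smaller than the second. This proves (7).

*(i)* The lower bound is (7) with $n=T$. For $\sigma\le1/2$, the upper bound follows from (4), from $2\sqrt T\le1/\eta+\eta T/\sigma$, and from $B_T\le T$. For $\sigma>1/2$, the bound $B_T\le T$ suffices.

*(ii)* Since $B_T^2\ge1$, we may assume that $T$ is large. If $\sigma_t>1/8$ for some $t\ge T/2$, apply (a). If not, and $\min(\eta_t,\sigma_t)<T^{-3/4}$ for some $t\le T/2$, apply (b) to the second half of the horizon.

Otherwise, sort the rounds $t\le T/2$ into classes according to
$$i=\lceil\log_2(\sigma_tT^{1/2})\rceil,\qquad j=\lceil\log_2(\min(\eta_t,1)\,T^{3/4})\rceil.$$
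By monotonicity, each class is a window. Also $|i|+|j|\le\frac54\log_2T+2$. The series $\sum_{i,j}2^{-(|i|+|j|)/5}$ converges, so some class has length
$$n\ge c_0\,2^{-(|i|+|j|)/5}\,T.\tag8$$
In particular, $n\ge c_0T^{3/4}$.

If this class contains a round with $\eta_t>1$, then $\eta_t\ge1/2$ throughout it. One of (a), (b), (c) then gives $c_0n$.

If it does not, (7) applies with $\sigma=2^iT^{-1/2}$ and $\eta=2^jT^{-3/4}$. Let $M=\max(-j,\,j-i,\,i/2)$. Then $|i|\le2M$ and $|j|\le3M$. By (8),
$$\frac1\eta+\frac{n\eta}\sigma+n\sqrt\sigma\ge\frac nT\,2^M\,T^{3/4}\ge c_0T^{3/4}.$$

*(iii)* The lower bound follows from (a)–(c), as in the proof of (7).

For the upper bound, let $p_t=\Pi_{\mathcal K}(-\eta G_t)$. Then $|p_t-p_{t-1}|\le\eta$. The point $p_t$ minimizes $G_tp+p^2/(2\eta)$ over $\mathcal K$, so the be-the-leader inequality (Hazan, 2016) gives
$$\sum_tg_t(p_t-x_\star)\le\frac1{2\eta}.$$
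If $x_t>p_t$, then $\mathrm{dir}_t>0$, and so $v_t\le p_t$. The case $x_t<p_t$ is symmetric. Since $|\Delta x_t|\le\sigma$, in all cases
$$|x_{t+1}-p_t|\le\max\{(1-\sigma)|x_t-p_t|,\ \sigma\}.$$
By induction, $|x_t-p_t|\le\eta/\sigma+\sigma$. Therefore
$$R_T\le\frac1{2\eta}+\frac{\eta T}\sigma+\sigma T.$$
The product of the three terms is of order $T^2$, and they balance at $\eta=T^{-2/3}$, $\sigma=T^{-1/3}$. ∎

## 5 CONCLUSION

We have computed the asymptotic worst-case regret of OFW for its standard tunings and shown that bounded dimension nearly attains it. For non-increasing schedules, the rate $T^{3/4}$ persists in the plane. There it comes from the update rule, since another method with the same oracle achieves expected regret $O(\sqrt T)$ on linear losses.

These results leave three questions. (1) Can a non-monotone predetermined schedule beat $T^{3/4}$ in the plane? (2) Does a fixed-dimension lower bound of this order hold for the whole fixed-coefficient class of Weibel et al. (2026a)? (3) What is the exact constant of OFW in a given dimension?

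# Supplementary Materials

## A Omitted proofs

### A.1 Detailed proof of Lemma 3.3

By definition, $b_t\Delta y_t=\sigma_t(y_t-v_t)$. Since $y_t\in\mathcal K$, the optimality of $v_t$ gives $\langle\mathrm{dir}_t,\Delta y_t\rangle\ge0$. Summing by parts,
$$\sum_t\langle g_t,y_t-x_\star\rangle=-\sum_t\langle G_t,\Delta y_t\rangle\le\sum_t\frac{\langle x_t,\Delta y_t\rangle}{\eta_t}.$$

It remains to bound $\langle x_t,\Delta y_t\rangle$. We have $\Delta x_t+b_t\Delta y_t=-\sigma_te_t$, and hence $\Delta y_t=-\mu_t(\sigma_te_t+\Delta e_t)$. Writing $x_t=y_t+e_t$ gives
$$\langle x_t,\Delta y_t\rangle=\frac12\Delta\|y_t\|^2-\frac{\mu_t}2\Delta\|e_t\|^2-\mu_t\sigma_t\|e_t\|^2+\frac12\big(\mu_t\|\Delta e_t\|^2-\|\Delta y_t\|^2\big).$$
By Young's inequality,
$$\|\Delta e_t\|^2\le(1+b_t)\|\Delta y_t\|^2+(1+1/b_t)\|\Delta x_t\|^2.$$
So the last term is at most $\|\Delta x_t\|^2/(2b_t)=\sigma_t^2\|v_t-x_t\|^2/(2b_t)$. Adding $\sum_t\langle g_t,e_t\rangle$ completes the proof. ∎

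### A.2 Detailed proof of Proposition 3.4

Take $b_t=\sigma_t^{3/2}/\eta_t$, and set
$$\kappa_t=\frac{\mu_t}{\eta_t}=\frac1{\eta_t+\sigma_t^{3/2}},\qquad\Lambda_1=0,\qquad\Lambda_t=\frac1{\eta_t}-\frac1{\eta_{t-1}}\ge0\quad(t\ge2).$$
In both families, $\kappa_t-\kappa_{t-1}\le\kappa_t/t$.

Sum the difference terms of Lemma 3.3 by parts, and use $\|y_t\|^2\ge\|x_t\|^2-2\|e_t\|$. This yields $R_T\le1/(2\eta_1)+U_1+U_2$, where
$$U_1=\sum_t\Big[(1+\Lambda_t)\|e_t\|-\kappa_t\Big(\sigma_t-\frac1{2t}\Big)\|e_t\|^2\Big],$$
$$U_2=\frac12\sum_t\Big[\Lambda_t\big(\|x_\star\|^2-\|x_t\|^2\big)+\sqrt{\sigma_t}\,\|v_t-x_t\|^2\Big].$$

*The sum $U_1$.* As $t\to\infty$, we have $\Lambda_t\to0$ and $t\sigma_t\to\infty$, uniformly in $T$. Maximizing over $\|e_t\|$, the $t$-th term is at most $(1+o(1))/(4\kappa_t\sigma_t)$. Each early term is bounded independently of $T$, because $\|e_t\|\le1$ and $\kappa_t\le\sigma_t^{-3/2}$. Thus
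$$U_1\le\sum_t\Big(\frac{\eta_t}{4\sigma_t}+\frac{\sqrt{\sigma_t}}4\Big)+o(T^{3/4}).$$

*The sum $U_2$.* Multiply (5) by $\sqrt{\sigma_t}$ and sum by parts. Both $\sum_t\sigma_t^{3/2}$ and $\sigma_T^{-1/2}$ are $O(T^{1/4})$. So for every $z\in\mathcal K$,
$$\sum_t\sqrt{\sigma_t}\,\|v_t-x_t\|^2=\sum_t\sqrt{\sigma_t}\,\big(\|v_t-z\|^2-\|x_t-z\|^2\big)+O(T^{1/4}).\tag9$$

For (H), we have $\Lambda_t=0$. Taking Jung's center in (9) gives $U_2\le\frac14\sum_t\sqrt{\sigma_t}+O(T^{1/4})$.

For (A), let $w_t=\|x_t-x_\star\|$ and
$$\nu=\frac{3(\sqrt2-1)}{4a\sqrt s}\le1.$$
Apply (9) with weight $1-\nu$ at Jung's center and weight $\nu$ at $x_\star$:
$$\sum_t\sqrt{\sigma_t}\,\|v_t-x_t\|^2\le\sum_t\sqrt{\sigma_t}\Big(\frac12-\nu\big(w_t^2-\tfrac12\big)\Big)+O(T^{1/4}).$$
On the other hand,
$$\|x_\star\|^2-\|x_t\|^2\le2w_t-w_t^2\le\sqrt2-\tfrac12+(\sqrt2-1)\big(w_t^2-\tfrac12\big).$$
Since $\sum_t|(\sqrt2-1)\Lambda_t-\nu\sqrt{\sigma_t}|=O(1)$, the terms in $w_t$ cancel up to $O(1)$. Hence
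$$U_2\le\frac{\sqrt2-1/2}{2\eta_T}+\frac14\sum_t\sqrt{\sigma_t}+O(T^{1/4}).$$
In this family, $1/\eta_1=O(1)$.

In both cases, evaluating $\sum_t\big(\eta_t/(4\sigma_t)+\sqrt{\sigma_t}/2\big)$ gives the stated constant. ∎

### A.3 Detailed proof of Lemma 3.5

We first build a periodic run in continuous time for an oracle with additive error $1$. The curves $V$, $X$ and $W$ play the roles of the atom, the iterate and the direction.

**Lemma A.1.** *Let $J\subset(0,\infty)$ be a compact interval and let $\varepsilon\in(0,1)$. There are a finite-dimensional Euclidean space $E$ and smooth maps $V,X,W:J\times\mathbb R\to E$, periodic in the second variable $\tau$, with the following properties.*

1. *$\partial_\tau X=V-X$.*
2. *For all arguments, $\langle W(c,\tau),V(c',\tau')\rangle\ge0$ and $\langle W(c,\tau),V(c,\tau)\rangle\le1$.*
3. *The map $\gamma=\partial_\tau(W-X)$ satisfies $\|\gamma\|\le2c$ and $\langle\gamma,X\rangle\ge(1-\varepsilon)(2c+c^2)$.*

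*Proof.* Fix $\theta\in(0,\min J)$, $h>0$ and an integer $N$. Let $E=\mathbb C^{2N+1}$ with its real inner product. For $|n|\le N$, put
$$\omega=nh,\qquad m_n=\frac h\pi\Big(1-\frac{|n|}{N+1}\Big),\qquad Q_c(\omega)=\frac{c+i\omega}{\theta+i\omega}.$$
Define the $n$-th coordinates by
$$V_n=\sqrt{m_n}\,\overline{Q_c(\omega)}\,e^{i\omega\tau},\qquad X_n=\frac{V_n}{1+i\omega},\qquad W_n=\sqrt{m_n}\,\frac{Q_c(\omega)}{1+i\omega}\,e^{i\omega\tau}.$$
Property 1 is immediate.

The function $Q_c$ is the Fourier transform of a nonnegative measure: a unit mass at $0$, plus the density $(c-\theta)e^{-\theta y}$ on $y>0$. Therefore
$$\frac{Q_c(\omega)Q_{c'}(\omega)}{1+i\omega}=\int_0^\infty\varphi(y)e^{-i\omega y}\,dy,$$
where $\varphi\ge0$ is continuous on $[0,\infty)$, decays exponentially, and has $\varphi(0)=1$.

The Fejér kernel $F(y)=\sum_nm_ne^{inhy}$ is even and nonnegative. It has period $2\pi/h$ and mass $2$ per period. Hence
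$$\langle W(c,\tau),V(c',\tau')\rangle=\int_0^\infty\varphi(y)F(\tau-\tau'-y)\,dy\ge0.$$
Take $(c',\tau')=(c,\tau)$. By Fejér's theorem, the integral tends to $\varphi(0)+2\sum_{j\ge1}\varphi(2\pi j/h)$ as $N\to\infty$. This in turn tends to $1$ as $h\to0$.

Next,
$$\gamma_n=\sqrt{m_n}\,\frac{\Gamma(\omega)}{1+i\omega}\,e^{i\omega\tau},\qquad\Gamma(\omega)=\frac{2(c-\theta)\omega^2}{\theta^2+\omega^2}\in[0,2c].$$
As $N\to\infty$ and then $h\to0$,
$$\|\gamma\|^2\to\frac1\pi\int_{\mathbb R}\frac{\Gamma(\omega)^2}{1+\omega^2}\,d\omega\le4c^2,$$
$$\langle\gamma,X\rangle\to\frac{2(c-\theta)}\pi\int_{\mathbb R}\frac{\omega^4+c\theta\omega^2}{(\theta^2+\omega^2)^2(1+\omega^2)}\,d\omega.$$
As $\theta\to0$, the term $\omega^4$ contributes $\pi$ to the last integral. The term $c\theta\omega^2$ contributes $c\pi/2$, by the substitution $\omega=\theta y$. So the limit is $2c+c^2$.

The three quantities $\langle W,V\rangle$, $\|\gamma\|^2$ and $\langle\gamma,X\rangle$ do not depend on $\tau$ and are polynomials of degree at most two in $c$. The convergence is therefore uniform on $J$. Choose $\theta$, then $h$, then $N$, and multiply the three maps by a common factor slightly below $1$. ∎

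*Proof of Lemma 3.5.* We fix small numbers $r\le\varepsilon_0/4$, $\varepsilon$ and $\zeta$, in this order, and then let $T\to\infty$. The notation $O(\cdot)$ may depend on all three. The letter $C$ denotes constants that do not depend on $\zeta$ or $T$. We keep the notation $\Lambda_t$ of Appendix A.2.

**Step 1: parameters.** Choose $\rho<1/2$ and an integer $k\ge2$ such that
$$\delta_t\triangleq\sigma_t\rho\,\frac{k-1}{2k}\ge(1-\varepsilon)\frac{\sigma_t}4.$$
Define two continuous piecewise linear functions on $[0,1]$, interpolating between the following values:

- $\psi=0$ on $[0,r]$, $\psi=u$ on $[2r,1-2r]$, and $\psi=1$ on $[1-r,1]$;
- $\chi=0$ outside $[3r,1-3r]$, and $\chi=1$ on $[4r,1-4r]$.

For $t<rT$, all atoms and directions will be zero. For $t\ge rT$, set
$$c_t=\frac{\eta_t}{2\sigma_t\sqrt{\delta_t}},\qquad A_t=(1-\varepsilon)\chi(t/T)\sqrt{\delta_t},\qquad\tau_t=\sigma_1+\dots+\sigma_{t-1}.$$
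By regularity, $c_t$ stays in a compact interval $J\subset(0,\infty)$, and $A_t\le\bar AT^{-1/4}$ for a constant $\bar A$. Moreover, $\Delta c_t=O(1/T)$ and $\Delta A_t=O(T^{-5/4})$.

Apply Lemma A.1 to $J$ and $\varepsilon$. From now on, write $V_t,X_t,W_t,\gamma_t$ for the values of its maps at $(c_t,\tau_t)$. Let $p_1,\dots,p_M$ be a $\zeta$-net of the compact set
$$\{\alpha V(c,\tau):0\le\alpha\le\bar A,\ c\in J,\ \tau\in\mathbb R\},$$
chosen inside this set.

**Step 2: the domain.** We work in $\mathbb R\times E\times(\mathbb R^k)^M$, whose dimension does not depend on $T$. Superscripts $(1),(2),(3)$ denote the three components. In the $j$-th copy of $\mathbb R^k$, define
$$f_{j,i}=\sqrt\rho\,\Big(\mathbf 1_{l=i}-\frac1k\Big)_{l\le k}\quad(i\le k),\qquad z_j=\sqrt\rho\,\Big(\frac{l-(k+1)/2}k\Big)_{l\le k}.$$
Let $\mathcal K$ be the convex hull of $0$, of $x_\star=(1,0,0)$, and of the points
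$$P_{j,i}=(u,\ T^{-1/4}p_j,\ f_{j,i}).$$
The squared distance between two points $P_{j,i}$ is at most $2\rho+O(T^{-1/2})$. Their squared distances to $0$ and to $x_\star$ are at most $\frac12+\rho+O(T^{-1/2})$. So $\mathcal K$ has diameter $1$ for large $T$.

**Step 3: atoms and directions.** Cover the rounds in $[3rT,(1-3r)T]$ by consecutive blocks of $k$ rounds, all inside $[2rT,(1-2r)T]$. Outside the blocks, take $v_t=(\psi(t/T),0,0)$.

For a block starting at round $t_0$, choose an *active* index $j$ with $\|p_j-T^{1/4}A_{t_0}V_{t_0}\|\le\zeta$. In the $i$-th round of the block, take $v_t=P_{j,i}$. In every round $t\ge rT$, we then have $v_t^{(1)}=\psi(t/T)$ and
$$\|v_t^{(2)}-A_tV_t\|\le\zeta T^{-1/4}+O(T^{-3/4}).\tag{10}$$

Let $S_t=v_1^{(3)}+\dots+v_{t-1}^{(3)}$. Complete blocks sum to zero. So $S_t=\sum_{l<i}f_{j,l}$ in the $i$-th round of a block, and $S_t=0$ outside the blocks.

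For each $j\le M$, set
$$\beta_{j,t}=\langle A_tW_t,\,T^{-1/4}p_j\rangle\ge0,\qquad\lambda_{j,t}=\min\{1,\beta_{j,t}/\delta_t\}.$$
The sign comes from property 2 of Lemma A.1. The directions are
$$\mathrm{dir}_t=\Big(0,\ \ A_tW_t,\ \ \sigma_tS_t+\sigma_t\sum_j\lambda_{j,t}z_j\Big).$$

**Step 4: each atom is a minimizer.** Outside the blocks, $\mathrm{dir}_t=0$ and there is nothing to check. Consider the $i$-th round of a block. The points $0$ and $x_\star$ have score $0$.

For an inactive index $j$ and any $l$,
$$\langle\mathrm{dir}_t,P_{j,l}\rangle=\beta_{j,t}-\lambda_{j,t}\delta_t+\sigma_t\rho\,\lambda_{j,t}\frac{l-1}k\ge0.$$

For the active index $j$, property 2 and (10) give
$$\beta_{j,t}\le(1-\varepsilon)^2\delta_t+C\zeta T^{-1/2}\le\delta_t,$$
provided $\zeta$ is small. Hence $\beta_{j,t}=\lambda_{j,t}\delta_t$, and
$$\langle\mathrm{dir}_t,P_{j,l}\rangle=\sigma_t\rho\Big(\mathbf 1_{l<i}-\frac{i-1}k+\lambda_{j,t}\frac{l-1}k\Big).$$
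Since $0\le\lambda_{j,t}\le1$, this is smallest at $l=i$, where it is nonpositive. So $v_t$ is a minimizer, and (2) defines a run of OFW.

**Step 5: gradients and regret.** Let $Z_t=\mathrm{dir}_t-x_t$. By (2) and regularity,
$$g_t=\frac{Z_t-Z_{t-1}}{\eta_t}+\Lambda_tZ_{t-1},\qquad\Lambda_t=O(T^{-1/4})\quad\text{for }t\ge rT.\tag{11}$$
The regret splits over the three components, which we treat in turn.

*First component.* Write $\xi_t=x_t^{(1)}$. In each round, the difference $\xi_t-\psi(t/T)$ is multiplied by $1-\sigma_t$ and then changed by $O(1/T)$. It is therefore $O(T^{-1/2})$, and $\Delta\xi_t=O(1/T)$. By (11), $g_t^{(1)}=O(T^{-1/4})$.

By (3), this component contributes
$$\sum_t\frac{\xi_t\Delta\xi_t}{\eta_t}+O(T^{1/4})=\frac1{2\eta_T}-\frac12\sum_t\Lambda_t\xi_t^2+O(T^{1/4}).$$
We have $0\le\xi_t\le u$ for $t\le(1-2r)T$. For small $r$, the later values of $\Lambda_t$ sum to at most $\varepsilon_0T^{3/4}/2$. So for large $T$, the contribution is at least
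$$\frac1{2\eta_T}-\frac{u^2}2\Big(\frac1{\eta_T}-\frac1{\eta_1}\Big)-\frac{\varepsilon_0}2T^{3/4}.$$

*Third component.* Let $Y_t=x_t^{(3)}-\sigma_tS_t$. Since $S_t$ is bounded,
$$Y_{t+1}=(1-\sigma_t)Y_t-\sigma_t^2S_t+(\sigma_t-\sigma_{t+1})S_{t+1}=(1-\sigma_t)Y_t+O(1/T).$$
Hence $Y_t=O(T^{-1/2})$ and $\Delta Y_t=O(1/T)$.

Also $\Delta\lambda_{j,t}=O(T^{-1/2})$, by the smoothness of $W$. So
$$Z_t^{(3)}=\sigma_t\sum_j\lambda_{j,t}z_j-Y_t$$
is $O(T^{-1/2})$, with increments $O(1/T)$. By (11), $g_t^{(3)}=O(T^{-1/4})$. Since $x_t^{(3)}=O(T^{-1/2})$, this component contributes $O(T^{1/4})$.

*Second component.* Property 1 and Taylor's formula give
$$A_{t+1}X_{t+1}=(1-\sigma_t)A_tX_t+\sigma_tA_tV_t+O(T^{-5/4}).$$
Let $N_t=x_t^{(2)}-A_tX_t$, which is initially zero. By (10), for large $T$,
$$\|N_{t+1}-(1-\sigma_t)N_t\|\le2\zeta\sigma_tT^{-1/4}.$$
Therefore $\|N_t\|\le2\zeta T^{-1/4}$ and $\|\Delta N_t\|\le4\zeta\sigma_tT^{-1/4}$.

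Since $Z_t^{(2)}=A_t(W_t-X_t)-N_t$, equation (11) gives
$$\Big\|g_t^{(2)}-\frac{\sigma_tA_t}{\eta_t}\gamma_t\Big\|\le C\zeta.$$
By property 3 and the choice of $c_t$, we get $\|g_t^{(2)}\|\le1-\varepsilon+C\zeta$. The other two components of $g_t$ tend to zero uniformly. So $\|g_t\|\le1$ for small $\zeta$ and large $T$, and the run is admissible.

Finally,
$$\langle g_t^{(2)},x_t^{(2)}\rangle\ge\frac{\sigma_tA_t^2}{\eta_t}\langle\gamma_t,X_t\rangle-C\zeta T^{-1/4}.$$
The first term on the right is always nonnegative. For $\varepsilon_0T\le t\le(1-\varepsilon_0)T$, we have $\chi(t/T)=1$, and by property 3 this term is at least
$$(1-\varepsilon)^3\,\frac{\sigma_t\delta_t}{\eta_t}\,(2c_t+c_t^2)=(1-\varepsilon)^3\Big(\sqrt{\delta_t}+\frac{\eta_t}{4\sigma_t}\Big)\ge(1-\varepsilon)^4\Big(\frac{\sqrt{\sigma_t}}2+\frac{\eta_t}{4\sigma_t}\Big).$$
Adding the three contributions proves the lemma, once $\varepsilon$ and then $\zeta$ are small enough. ∎

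### A.4 Detailed proof of Lemma 4.2(a)–(c)

In (a) and (c), we use the comparator $x_{n+1}$. By (3), the regret is then
$$\sum_{t\le n}G_t(x_t-x_{t+1}).\tag{12}$$

**(a)** Let $\mathcal K=[-\frac12,\frac12]$. Take $G_t=\frac12$ if $x_t\ge0$, and $G_t=-\frac12$ otherwise. Then $|g_t|\le1$ and $v_t=-G_t$. Each term of (12) is at least $\sigma_t/4$.

**(b)** Let $\mathcal K=[0,1]$ and $x_\star=1$. Set
$$m=\min\Big\{n,\ \Big\lceil\frac1{4\min(\eta,\sigma)}\Big\rceil\Big\}.$$
Take $g_t=-1$ for $t\le m$, and $g_t=0$ afterwards.

Each step has length at most $\sigma$, so $x_t\le(t-1)\sigma$. The iterate can increase in round $t$ only if $\mathrm{dir}_t\le0$, which forces $x_t\le\eta t$. By induction, $x_t\le(t-1)\eta+\sigma$.

The two bounds together give $x_t\le1/2$ for $t\le m$. The regret is at least $m/2$.

**(c)** Let $\mathcal K=[-\alpha,\alpha]$, and set
$$\alpha=\frac1{32}\min\{1,\eta/\sigma\},\qquad m=\Big\lfloor\frac1{8\sigma}\Big\rfloor\ge\frac1{16\sigma}.$$
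Let $G_t$ alternate between *ramps* and *holds*. A ramp moves $G_t$ in unit steps, first from $0$ to $m$, and afterwards between $m$ and $-m$. A hold keeps $G_t$ constant for $64m$ rounds. Use as many ramp–hold pairs as fit in the window, and keep $G_t$ constant after the last one.

If $|G_t|>\alpha/\eta$, then $v_t=-\alpha\operatorname{sign}G_t$, and the corresponding term of (12) is nonnegative. This covers every round outside the ramps, because $m>\alpha/\eta$.

Every other term is at least $-2\sigma\alpha^2/\eta$. So a ramp loses at most $4m\sigma\alpha^2/\eta\le m\alpha/8$.

A hold multiplies the distance from $x_t$ to its target endpoint by at most $e^{-32m\sigma}\le e^{-2}$. It therefore ends within $\alpha/2$ of that endpoint. A ramp moves $x_t$ by at most $4m\sigma\alpha\le\alpha/2$, and the first ramp moves it by at most $\alpha/4$.

Hence every hold starts at distance at least $3\alpha/4$ from its target and covers at least $\alpha/2$. It contributes at least $m\alpha/2$ to (12).

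Each pair thus contributes at least $3m\alpha/8$, and it lasts at most $66m\le n$ rounds. The regret is at least
$$\Big\lfloor\frac n{66m}\Big\rfloor\cdot\frac{3m\alpha}8\ge c_0n\alpha.\qquad∎$$
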